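# A Short Proof of the Mistake Bound for Doubly Aggressive Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Crammer's bound on the expected number of mistakes of the selective sampling algorithm DAGGER-ridge. To the squared norm of the model we add a fixed charge for each mistake whose label was not queried. The algorithm's coin flips are fair bets for this sum, so only aggressive queries change its expectation. The proof needs no regression analysis and no matrix inversion lemma. The same argument gives the bound for DAGGER-wemm, with its uncertainty term reduced by a factor of at least two.

## 1 Introduction

When labels are costly, an online classifier may ask for only some of them. It is then charged for mistakes that it never sees and cannot learn from. Crammer [4] proposed two algorithms for this setting, called DAGGER, which decide whether to query using both the margin and its uncertainty. His main theorem bounds the expected number of mistakes of the first of them, DAGGER-ridge, on any input sequence.

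Bounds for such second-order samplers are commonly derived from online regression with the squared loss [3, 7, 11]. We work instead with the unseen mistakes themselves. The query rule of DAGGER-ridge uses a score $\Theta$ and a parameter $c$. When $\Theta\ge0$, a mistake is either seen or missed, at odds $2c:\Theta$. Seeing it lowers the squared norm of the model by exactly $\Theta$. If we charge $2c$ for missing it, the two outcomes cancel in expectation. The classical Perceptron argument then finishes the proof.

The theorem is recovered with all its constants, and without its assumption on the norms of the inputs. Sec. 5 says which ingredients come from earlier work.

## 2 Problem Setting

Fix examples $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)\in\mathbb R^d\times\{\pm1\}$. On round $i$ the learner sees $\mathbf x_i$, computes a margin $\hat p_i$ and predicts $\hat y_i=\mathrm{sign}(\hat p_i)$, breaking ties by any fixed rule. The round is a *mistake* if $\hat y_i\ne y_i$, in which case $y_i\hat p_i=-|\hat p_i|$. The learner then chooses $Q_i\in\{0,1\}$, possibly at random, and sees $y_i$ only if $Q_i=1$.

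All mistakes count, whether or not they are queried. A competitor $\mathbf v\in\mathbb R^d$ is evaluated with the hinge loss $\ell(z)=\max\{0,1-z\}$. Expectations are over the learner's coins.

## 3 Algorithms

Both algorithms of [4] keep a vector $\mathbf b_i$, with $\mathbf b_0=\mathbf 0$, and a positive definite matrix $A_i$. Both have a parameter $c>0$. Write

$$r_i=\mathbf x_i^\top A_{i-1}^{-1}\mathbf x_i,\qquad \rho_i=\frac{r_i}{1+r_i}.$$

A score $F_i$, specified below, determines the type of round $i$.

- If $F_i<0$, the round is *aggressive* ($i\in\mathcal A$), and $Q_i=Z_i=1$.
- If $F_i\ge0$, the round is *stochastic* ($i\in\mathcal S$). A fresh coin sets $Q_i=1$ with probability $2c/(2c+F_i)$, and $Z_i$ is the indicator of a mistake.

Round $i$ is an *update* if $Z_iQ_i=1$. Given a weight $a_i$, the new state is

$$\mathbf b_i=\mathbf b_{i-1}+a_iZ_iQ_i\,y_i\mathbf x_i,\qquad A_i=A_{i-1}+a_iZ_iQ_i\,\mathbf x_i\mathbf x_i^\top .$$

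### 3.1 DAGGER-ridge

Here $A_0=\mathbf I$, $a_i=1$, and

$$\hat p_i=\mathbf x_i^\top\big(A_{i-1}+\mathbf x_i\mathbf x_i^\top\big)^{-1}\mathbf b_{i-1},\qquad F_i=\Theta_i=(1+r_i)\hat p_i^2+2|\hat p_i|-\rho_i .$$

### 3.2 DAGGER-wemm

Here $A_0=b\mathbf I$ for a parameter $b>1$, $a_i=1/(1-r_i)$, and

$$\hat p_i=\mathbf x_i^\top A_{i-1}^{-1}\mathbf b_{i-1},\qquad F_i=\Gamma_i=\big(\hat p_i^2+2|\hat p_i|-\rho_i\big)/a_i .$$

## 4 Analysis

Let $M$ be the number of mistakes, and let $U$ be the number of updates that are not mistakes. Denote the competitor's loss on the updates by

$$L(\mathbf v)=\sum_iZ_iQ_i\,\ell\big(y_i\mathbf v^\top\mathbf x_i\big).$$

The final matrix $A_m$ is called $A_{\mathbf v}$ in [4] for DAGGER-ridge, and $A^a_{\mathbf v}$ for DAGGER-wemm.

**Theorem 1** (Crammer [4, Thm. 1]). *For every input sequence, every $c>0$ and every $\mathbf v\in\mathbb R^d$, DAGGER-ridge satisfies*

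$$\mathbb E[M]\le\frac c2\,\mathbf v^\top\mathbb E[A_m]\mathbf v+\mathbb E[L(\mathbf v)]+\frac1c\,\mathbb E\Big[\sum_{i\in\mathcal A}\frac{r_i}{1+r_i}\Big]-\mathbb E[U].\tag{1}$$

*Its expected number of queries equals $\mathbb E\big[|\mathcal A|+\sum_{i\in\mathcal S}\frac{2c}{2c+\Theta_i}\big]$.*

**Remark 1.** The statement in [4] assumes $\|\mathbf x_i\|\le1$. The proof below does not use this.

**Remark 2.** The coefficient $1/c$ cannot be lowered, even for $d=1$ and $|x_i|\le 1$. An example appears in App. A.2.

**Proof.** Let $K_i$ count the unqueried mistakes up to round $i$, and set

$$\Phi_i=\mathbf b_i^\top A_i^{-1}\mathbf b_i,\qquad W_i=\Phi_i+2cK_i .$$

*An update is one-dimensional.* Fix a round, let $(A,\mathbf b)$ be the state before it, and drop the index. An invertible change of coordinates $(\mathbf x,\mathbf b,A)\mapsto(T\mathbf x,T\mathbf b,TAT^\top)$ commutes with the update and preserves $r$, $\hat p$ and $\Phi$. Taking $T$ to be $A^{-1/2}$ followed by an orthogonal map, we may assume that $A=\mathbf I$ and $\mathbf x=\sqrt r\,\mathbf e_1$. Let $t$ be the first coordinate of $\mathbf b$. Then $\hat p=t\sqrt r/(1+r)$, and an update changes $\Phi$ by

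$$\frac{(t+y\sqrt r)^2}{1+r}-t^2=2y\hat p+\rho-(1+r)\hat p^2 .\tag{2}$$

*The coin is a fair bet.* Condition on the earlier rounds.

- On an aggressive round, $\Theta<0$ gives $2|\hat p|<\rho$. By (2), $W$ grows by at most $2\rho$.
- On a stochastic round, $W$ can change only if there is a mistake, and then (2) equals $-\Theta$. So $W$ falls by $\Theta$ with probability $\frac{2c}{2c+\Theta}$, and rises by $2c$ with probability $\frac{\Theta}{2c+\Theta}$. The expected change is zero.

Since $W_0=0$, we obtain

$$\mathbb E[W_m]\le2\,\mathbb E\Big[\sum_{i\in\mathcal A}\rho_i\Big].\tag{3}$$

*Counting.* Every queried mistake is an update, so there are $M+U-K_m$ updates. Sum the inequality $1\le\ell(y_i\mathbf v^\top\mathbf x_i)+y_i\mathbf v^\top\mathbf x_i$ over them, and then use $\|cA_m^{1/2}\mathbf v-A_m^{-1/2}\mathbf b_m\|^2\ge0$:

$$M+U\;\le\;L(\mathbf v)+\mathbf v^\top\mathbf b_m+K_m\;\le\;L(\mathbf v)+\frac c2\,\mathbf v^\top A_m\mathbf v+\frac{W_m}{2c}.\tag{4}$$

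Taking expectations and applying (3) gives (1). The formula for the queries follows by summing their conditional probabilities. ∎

The same potential handles the second algorithm.

**Theorem 2.** *Let $b>1$, $c>0$ and $\beta=b/(b-1)$. For every input sequence with $\|\mathbf x_i\|\le1$ and every $\mathbf v\in\mathbb R^d$, DAGGER-wemm satisfies*

$$\mathbb E[M]\le\frac c2\,\mathbf v^\top\mathbb E[A_m]\mathbf v+\beta\,\mathbb E[L(\mathbf v)]+\frac\beta c\,\mathbb E\Big[\sum_iZ_iQ_i\frac{r_i}{1+r_i}\Big]-\mathbb E[U].$$

*Its expected number of queries equals $\mathbb E\big[|\mathcal A|+\sum_{i\in\mathcal S}\frac{2c}{2c+\Gamma_i}\big]$.*

The few changes needed in the proof are given in App. A.1.

**Remark 3.** Thm. 2 implies [4, Thm. 2]. There the third term has coefficient $(\beta^2+1)/c\ge2\beta/c$, and its sum also includes the unqueried mistakes. The other terms are identical.

## 5 Related Work

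Bounding the norm of the model from above and its correlation with a competitor from below is Novikoff's argument [8]. Cesa-Bianchi et al. [2] applied it to the second-order Perceptron with the potential $\Phi$. Orabona and Crammer [9] and Orabona et al. [10] treat this potential through convex duality, and cover aggressive updates when all labels are seen. Inequality (4) is their closing step, with $K_m$ added to both sides.

Formula (2) is also known. The least regularized squared loss on the updated examples equals the number of updates minus $\Phi$ (see [6, Lemma 1]). Hence (2) is equivalent to the one-step identity behind the regression bounds of Azoury and Warmuth [1] and Forster [5].

Choosing the query probability to cancel a margin term is the idea of Cesa-Bianchi et al. [3], and our fair bet is a form of that cancellation. The existing route to second-order bounds of this type is set out by Moroshko and Crammer [7]. One imports a regret bound for the squared loss, expands the squares, rescales the competitor, passes to the hinge loss and takes expectations.

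For Thm. 1 this route needs more than the usual regret bound, which discards the term $r_i\hat p_i^2$ that $\Theta_i$ contains. Yang et al. [11] analyze a multi-class rule that also combines margin and uncertainty. Their supplement first solves the regularized least-squares problem, and then proves a matrix identity for consecutive inverses. The proofs of [4] are in a supplement that we were unable to consult, so our comparison rests on these related analyses.

Our contribution is the accounting through $W$, together with the observation that the whole computation takes place in one coordinate. The squared loss, its minimizer, the regret bound and the identities for inverses all drop out. The competitor appears only in (4). Aggressive rounds need not be split into correct and incorrect ones, because the term $-\mathbb E[U]$ comes from counting the updates.

## 6 Conclusion

The mistake bound of DAGGER-ridge follows from one scalar identity, a fair bet and a completed square. The proof also explains the query rule. The score $\Theta_i$ is the amount by which $\Phi$ would fall if the prediction were wrong and the label were seen. When that amount is nonnegative, the algorithm skips the label as often as it can without increasing $W$ in expectation. When it is negative, the algorithm always queries.

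## References

[1] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

[2] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM Journal on Computing*, 34(3):640–668, 2005.

[3] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 7:1205–1230, 2006.

[4] K. Crammer. Doubly aggressive selective sampling algorithms for classification. In *AISTATS*, PMLR 33:140–148, 2014.

[5] J. Forster. On relative loss bounds in generalized linear regression. In *FCT*, 1999.

[6] E. Moroshko and K. Crammer. Weighted last-step min-max algorithm with improved sub-logarithmic regret. In *ALT*, 2012. Full version: arXiv:1301.6058.

[7] E. Moroshko and K. Crammer. Selective sampling with drift. In *AISTATS*, 2014. arXiv:1402.4084.

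[8] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[9] F. Orabona and K. Crammer. New adaptive algorithms for online classification. In *NIPS*, 2010.

[10] F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99(3), 2015. arXiv:1304.2994.

[11] P. Yang, P. Zhao, Z. Hai, W. Liu, S. C. H. Hoi, and X.-L. Li. Efficient multi-class selective sampling on graphs. In *UAI*, 2016, with supplementary material.

## A Appendix

### A.1 Proof of Theorem 2

By induction, $A_{i-1}\succeq b\mathbf I$, $r_i\le1/b$ and $1\le a_i\le\beta$. Define $K_i$, $\Phi_i$ and $W_i$ as before, and use the same coordinates on a fixed round. Now $\hat p=t\sqrt r$, $1+ar=a$ and $ar=(2a-1)\rho$. An update therefore changes $\Phi$ by

$$\frac{(t+ay\sqrt r)^2}{a}-t^2=2y\hat p+(2a-1)\rho-\hat p^2 .$$

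On an aggressive round $2|\hat p|<\rho$, so this is at most $2\beta\rho$. On a stochastic mistake it equals $-a\Gamma+2(a-1)\rho$, which is at most $-\Gamma+2\beta\rho$. As before, the term $-\Gamma$ cancels in expectation against the charge $2c$ for not querying. On the remaining rounds $W$ does not change. Thus

$$\mathbb E[W_m]\le2\beta\,\mathbb E\Big[\sum_iZ_iQ_i\rho_i\Big].$$

Summing $1\le a_i\le\beta\,\ell(y_i\mathbf v^\top\mathbf x_i)+a_iy_i\mathbf v^\top\mathbf x_i$ over the updates gives (4) with $\beta L(\mathbf v)$ in place of $L(\mathbf v)$. Taking expectations proves the bound. The queries are counted as in Thm. 1. ∎

### A.2 The example for Remark 2

For $\mathbf v=\mathbf 0$, $L(\mathbf v)$ is the number of updates. So (1) reads $\mathbb E[K_m]\le R/c$, where $R=\mathbb E[\sum_{i\in\mathcal A}\rho_i]$.

Let $d=1$, fix $n$ and $\delta>0$, and put $s_i=(3+\delta)^{i-1}\varepsilon$. Present $x_1=\varepsilon$ and $x_i=(2+\delta)s_{i-1}$ for $2\le i\le n$, all labeled $+1$. Finish with $x_{n+1}=s_n$, labeled $-1$.

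As $\varepsilon\to0$, every round has $\Theta_i=x_i(2\mathbf b_{i-1}-x_i)+O(\varepsilon^4)$. For small $\varepsilon$, induction shows that the first $n$ rounds are aggressive, with $\mathbf b_i=s_i$. The last round is then a stochastic mistake with $\Theta_{n+1}=s_n^2+O(\varepsilon^4)$. Hence

$$\lim_{\varepsilon\to0}\frac{c\,\mathbb E[K_m]}{R}=\frac{s_n^2}{2\sum_{i\le n}x_i^2},$$

where the right side does not depend on $\varepsilon$. As $\delta\to0$ it tends to $9^{n-1}/(9^{n-1}+1)$, which approaches $1$ as $n$ grows. ∎
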